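\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Dice}{Dice}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{How Much Global Context Does RankSEG Need?\\ Sharp Depth--Width Limits for Dice Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmentation under the Dice metric is not a local problem. Dai and Li (2023) showed that the Bayes rule ranks all $d$ pixel probabilities and then chooses a volume for the whole image. We determine how far this global step can be compressed. Consider networks with arbitrary pixel-wise computation and $r$ global pooling layers of $w$ channels each. For large objects, we prove that their optimal worst-case Dice excess risk is
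\[
w^{-(2r+\fl{r^2/4})}
\]
for every fixed $r$, up to logarithmic factors, until it reaches order $1/d$. The exponents are $2,5,8,12,16,\dots$, so they grow quadratically with depth. The lower bound holds for networks tailored to the data distribution, hence for every training loss. At polylogarithmic width, $\Theta(\sqrt{\log d/\log\log d})$ layers are necessary and sufficient for excess risk $O(1/d)$. Below that level there is a second obstruction, which depth does not remove. We construct images on which linearly many volumes are exactly tied, and deduce that a Dice-calibrated method must exchange $\Omega(d)$ bits between two parts of the image.
\end{abstract}

\section{Introduction}

Segmentation selects a set of foreground pixels from an image, and is usually scored by overlap with the true mask. Let $\mathbf X$ be an image with $d$ pixels, let $\mathbf Y\in\{0,1\}^d$ be its mask, and put $p_j=\mathbb P(Y_j=1\mid\mathbf X)$. As in \citet{dai}, the labels are taken to be (mutually) independent given $\mathbf X$. A predicted mask $S\subseteq[d]$ then has conditional score and regret
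\[
\Dice(S\mid\mathbf p)=\E\frac{2\sum_{j\in S}Y_j}{|S|+\|\mathbf Y\|_1},\qquad
\Reg(S\mid\mathbf p)=\max_{S'}\Dice(S'\mid\mathbf p)-\Dice(S\mid\mathbf p),
\]
with $0/0=0$. The excess risk of a method is its mean regret over images.

\citet{dai} proved that thresholding $p_j$ at $1/2$ is inconsistent for this metric. Their RankDice rule, part of the RankSEG framework, sorts the probabilities and optimizes the number of selected pixels. It is \emph{Dice-calibrated}: its population excess risk is zero for every distribution.

Thresholding passes no information between pixels, and RankDice passes all of it. Many systems lie in between. Convolutional networks combine local features with a few globally pooled channels \citep{zhao17,hu}, and large images are processed in tiles. We ask how close such systems can come to the Bayes rule.

\subsection{Existing methods}

\noindent\textbf{Faster versions of RankSEG.}
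The approximations of \citet{dai} speed up the volume search. The reciprocal moment approximation (RMA) of \citet{rma} has error $O(1/\mu)$, where $\mu=\sum_jp_j$, and \citet{dep} extend it to locally dependent labels. These methods still sort the whole image. For the ratio-of-expectations form of Dice, the optimal threshold is half the optimal score \citep{zhao13,lipton,nordstrom}. To our knowledge, no lower bound was known on the communication needed to find this threshold or the exact Bayes mask.

\smallskip\noindent\textbf{Streaming and communication.}
\citet{andoni} show that one-pass estimation of a one-dimensional average hinge loss to accuracy $\varepsilon$ takes space $\Theta(\varepsilon^{-1/2})$. This is the counterpart of our exponent $2$ for one layer. \citet{assadi}, following \citet{chan}, prove that exact $r$-round planar linear programming with $n$ constraints needs $\Omega(n^{1/2r})$ communication for fixed $r$. The idea of nesting hard instances inside a convex curve comes from that line of work. Its bounds concern exact solutions and do not give a rate for the regret. We also use the Count-Min sketch and its dyadic quantile search \citep{cormode}, the pointer-chasing argument of \citet{nisan}, and the lower bound for set disjointness \citep{ks,razborov}.

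\subsection{Our contribution}

Throughout, $\log=\log_2$, the letters $c,C$ denote positive absolute constants, and
\[
\kappa(r)=2r+\fl{r^2/4}.
\]
\begin{enumerate}
\item We construct a distribution of images on which $r$ rounds of $b$-bit messages between tiles leave excess risk at least $(Cr^5b)^{-\kappa(r)}$ (Theorem~\ref{thm:lower}).
\item We give a pooling network that attains the same exponent without sorting (Theorem~\ref{thm:upper}).
\item We show that the volume objective of RankDice can have linearly many global maxima (Lemma~\ref{lem:flat}). As a result, Dice-calibration requires linear communication, however many rounds are used (Theorem~\ref{thm:floor}).
\end{enumerate}
The first two results also hold for the IoU metric.

\section{Segmentation by global pooling}

\subsection{Bayes rule for large objects}

Define
\[
\rho(S)=\frac{2\sum_{j\in S}p_j}{|S|+\mu},\qquad h(p,t)=(p-t)_+-tp,\qquad H(t)=\sum_{j=1}^dh(p_j,t).
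\]
If $\mu>0$, then $H$ is convex, all its slopes are at most $-\mu$, and it has a unique root $\theta\in(0,1)$. Let $S_\theta=\{j:p_j>\theta\}$. The next lemma restates known facts \citep{zhao13,rma} in the form we need.

\begin{lemma}\label{lem:root}
For every $S$, we have $|\Dice(S\mid\mathbf p)-\rho(S)|\le1/\mu$ and
\begin{equation}\label{eq:regret}
2\theta-\rho(S)=\frac{2}{|S|+\mu}\sum_{j\in S\triangle S_\theta}|p_j-\theta|.
\end{equation}
\end{lemma}

Thus the regret of a threshold is at most of the order of its error times the mass of pixels near $\theta$. A good method reduces both factors.

\subsection{Pooling networks and tile protocols}

\begin{definition}
A \emph{pooling network} of depth $r$ and width $w$ computes
\[
z_i=\sum_{j=1}^d\phi_i(j,p_j,z_1,\dots,z_{i-1})\quad(1\le i\le r),\qquad
S(\mathbf p)=\{j:\psi(j,p_j,z_1,\dots,z_r)=1\}.
\]
The maps $\phi_i$ and $\psi$ are arbitrary Borel functions with values in $\{-d,\dots,d\}^w$ and $\{0,1\}$, respectively.
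\end{definition}

The features are fixed-point numbers with $O(\log d)$ bits. A restriction of this kind is needed because an unlimited-precision channel could encode the whole image.

Let $\mathcal K(d,V)$ be the set of $\mathbf p\in[0,1]^d$ with $\mu\ge V$ and $\max_S\Dice(S\mid\mathbf p)\ge1/4$. We study
\[
\mathcal E_{d,V}(r,w)=\sup_{P}\ \inf_{S(\cdot)}\ \E_{\mathbf p\sim P}\Reg(S(\mathbf p)\mid\mathbf p),
\]
where $P$ ranges over distributions on $\mathcal K(d,V)$ and $S(\cdot)$ over pooling networks of depth $r$ and width $w$. The network is chosen after $P$. Taking $\mathbf X=\mathbf p$, a lower bound on $\mathcal E_{d,V}$ therefore applies to every loss function and sample size. We prove the lower bounds in a larger model.

\begin{definition}
Fix a partition of the pixels into tiles. In each round of an \emph{$r$-round, $b$-bit tile protocol}, all tiles simultaneously broadcast $b$ bits each. A message may depend on the tile's own probabilities and on earlier rounds. At the end, each tile labels its own pixels using its probabilities and all messages.
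\end{definition}

For any partition, a pooling network is a tile protocol with $b\le5w\log d$, since the tiles can broadcast their partial sums. Max pooling can be simulated in the same way.

\subsection{A computing scheme}\label{sec:scheme}

The network maintains an interval containing $\theta$. Let $L$ bound its length, and let $M\mu$ bound the number of probabilities in its interior. With $k$ of order $w/\log^2d$, two steps alternate.

\smallskip\noindent\textbf{Step 1 (Sketching).} Sketch $H$ on the interval, which reduces $L$ to $LM/k^2$. In the same layer, find approximate quantiles of the probabilities in the interval.

\smallskip\noindent\textbf{Step 2 (Evaluation).} Evaluate $H$ at those quantiles and on a uniform grid. This again reduces $L$ to $LM/k^2$, and it also reduces $M$ to $M/k$.

\smallskip Each reduction of $M$ makes all later layers more accurate. This produces the quadratic term in $\kappa(r)$.

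\begin{theorem}[Upper bound]\label{thm:upper}
For all $r,w\ge1$ and $2\le V\le d$,
\[
\mathcal E_{d,V}(r,w)\le\Big(\frac{C\log^2d}{w}\Big)^{\kappa(r)}+\frac CV.
\]
\end{theorem}

\section{Theory}

\subsection{Optimality of the exponent}

\begin{theorem}[Depth--width lower bound]\label{thm:lower}
Let $r,b\ge1$ and $d\ge(Cr^5b)^{\kappa(r)}$. There are a distribution on $\mathcal K(d,d/20)$ and a partition into $r+2$ tiles for which every $r$-round, $b$-bit tile protocol has excess risk at least $(Cr^5b)^{-\kappa(r)}$.
\end{theorem}

The proof hides $\theta$ at the end of a path in a tree of intervals, and a protocol can follow only one edge per round. At even levels the pixels must be divided among all children, since otherwise their positions would reveal the path. At odd levels they can be concentrated on two children. This alternation mirrors Steps 1 and 2.

\begin{corollary}\label{cor:main}
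Let $V=d/20$ and $d\to\infty$, and let $C_1$ be a sufficiently large constant.
\begin{enumerate}
\item[(i)] If $r$ and $0<t<1/\kappa(r)$ are fixed and $w=\lceil d^t\rceil$, then $\mathcal E_{d,V}(r,w)=w^{-\kappa(r)+o(1)}$.
\item[(ii)] For fixed $r$, the least width with $\mathcal E_{d,V}\le C_1/d$ is $d^{1/\kappa(r)+o(1)}$.
\item[(iii)] For $w=\lceil\log^td\rceil$ with fixed $t>2$, the least depth with $\mathcal E_{d,V}\le C_1/d$ is $\Theta(\sqrt{\log d/\log\log d})$.
\end{enumerate}
\end{corollary}

The level $1/d$ is the accuracy guaranteed by RMA with a full sort. Table~\ref{tab} lists the first cases.

\begin{table}[h]\centering
\begin{tabular}{lcccccc}\toprule
Pooling layers $r$&1&2&3&4&5&6\\\midrule
Optimal excess risk&$w^{-2}$&$w^{-5}$&$w^{-8}$&$w^{-12}$&$w^{-16}$&$w^{-21}$\\
Width needed for $O(1/d)$&$d^{1/2}$&$d^{1/5}$&$d^{1/8}$&$d^{1/12}$&$d^{1/16}$&$d^{1/21}$\\\bottomrule
\end{tabular}
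\caption{Optimal rates for $V=d/20$, up to logarithmic factors.}\label{tab}
\end{table}

\subsection{The cost of Dice-calibration}

The optimal volume is an integer with about $\log d$ bits, so one might hope to find it exactly by a short binary search. The following example rules this out. For $\mathbf q\in[0,1]^n$, consider an image with $a$ pixels of probability one, followed by $q_1,\dots,q_n$. Let $\pi_\tau(\mathbf q)$ be the Dice score of the first $a+\tau$ pixels.

\begin{lemma}[A flat volume objective]\label{lem:flat}
There is an integer $A\ge3$ with the following property. For every $n\ge2$ and $a=An$, some $\mathbf q\in[1/3,2/3]^n$ satisfies
\[
\pi_0(\mathbf q)=\pi_1(\mathbf q)=\dots=\pi_n(\mathbf q),\qquad q_\tau-q_{\tau+1}\ge\frac1{100a^2}\quad(1\le\tau<n).
\]
\end{lemma}

The gaps leave room to create many independent peaks in the volume objective without changing the ranking. Finding the highest peak is then as hard as set disjointness.

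\begin{theorem}[Lower bound at every depth]\label{thm:floor}
Let $C\le V\le d/20$ and $\log V\le B\le cV$. There are a distribution on $\mathcal K(d,V)$ and a partition into two tiles for which every protocol with at most $B$ bits in total, in any number of rounds, has excess risk at least $c/(VB^2)$. In particular,
\[
\mathcal E_{d,V}(r,w)\ge\frac{c}{V(10rw\log d)^2}\qquad\text{whenever }10rw\log d\le cV.
\]
\end{theorem}

So at polylogarithmic depth and width, the term $1/V$ in Theorem~\ref{thm:upper} is optimal up to logarithmic factors. For $V=d/20$, excess risk $o(d^{-3})$ requires $\Omega(d)$ bits, and hence so does Dice-calibration. Conversely, $O(d\log d)$ bits transmit every $p_j$ to accuracy $d^{-5}$, after which RankDice has regret $O(d^{-4})$ \citep[Theorem 11]{dai}. At this accuracy, collecting the entire probability map is optimal up to a factor $\log d$.

\begin{remark}[Convolutional features]
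Both lower bounds persist when $\phi_i$ and $\psi$ see a window of fixed radius around each pixel. Pad the image so that the tiles are separated by zero-probability margins wider than a window. Each window then meets at most one original tile, so the network is still a tile protocol. Selecting a margin pixel never increases the score.
\end{remark}

\subsection{Extension to the IoU metric}

For nonempty $S$, the expected IoU is $\big(\sum_{j\in S}p_j\big)\E(|S|+\sum_{j\notin S}Y_j)^{-1}$. By (F1) in Appendix~\ref{app:aux}, it is within $1/(\mu-1)$ of $\rho(S)/(2-\rho(S))$ when $\mu>1$. The derivative of $\rho/(2-\rho)$ lies in $[1/2,2]$ on $[0,1]$. The proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} bound $2\theta-\rho(S)$. Hence both theorems and Corollary~\ref{cor:main} hold for the IoU excess risk, with different constants.

\section{Conclusions and future work}

\noindent\textbf{Summary.} Above the level $1/d$, the global step of RankSEG can be replaced by very few pooling layers, and $2r+\fl{r^2/4}$ is the exact exponent. Exact Dice-calibration requires communication linear in the image size.

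\smallskip\noindent\textbf{Limitation and future work.} (i) The bounds are worst-case and do not constrain networks whose local windows cover the image. (ii) The upper bound uses a constant lower bound on the Bayes score. (iii) We do not determine the exact rate between the levels $1/V$ and $1/V^3$.

\appendix
\section{Technical proofs}

The cited facts (F1)--(F4) are stated in Appendix~\ref{app:aux}.

\subsection{Proof of Lemma~\ref{lem:root}}

The first claim is trivial for $S=\emptyset$. For $\tau=|S|\ge1$,
\[
\Dice(S\mid\mathbf p)=\sum_{j\in S}2p_j\,\E\Big(\tau+1+\sum_{i\ne j}Y_i\Big)^{-1}.
\]
By (F1), each expectation lies between $(\tau+\mu+1)^{-1}$ and $(\tau+\mu-1)^{-1}$. Since $\rho(S)\le1$, the first claim follows. Next, $H(\theta)=0$ gives
\[
\theta(|S|+\mu)-\sum_{j\in S}p_j=\sum_j(p_j-\theta)_+-\sum_{j\in S}(p_j-\theta)=\sum_{j\in S\triangle S_\theta}|p_j-\theta|,
\]
which is \eqref{eq:regret}.\qed

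\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $V\ge40$. For each power of two $k\ge32$, we construct a randomized network of width $O(k\log^2d)$ whose expected regret on every $\mathbf p\in\mathcal K(d,V)$ is at most $(32/k)^{\kappa(r)}+C/V$. This suffices: take the largest $k$ allowed by $w$ and fix the random choices by averaging over $P$. If no $k$ is allowed, the theorem is trivial.

\paragraph{Rounding.}
Let $D=\fl{\log d}$ and $\eta=2^{-D}\le2/d$. Round each $p_j$ down to the grid $\eta\mathbb Z$. The total change is at most $2$, so each $\rho(S)$ changes by at most $4/V$. From now on $p_j,\mu,\rho,H,\theta$ refer to the rounded image. By Lemma~\ref{lem:root}, the original regret is at most $2\theta-\rho(S)+10/V$. Also $2\theta\ge1/4-5/V\ge1/8$.

Let $\nu=\mu^{-1}\sum_j\delta_{p_j}$ and $\bar H=H/\mu$. One channel in the first layer computes $\mu$. One channel also computes $\int f\,d\nu$ for any $f$ with values in $\eta\mathbb Z\cap[0,1]$.

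\paragraph{Brackets.}
An \emph{$(L,M)$-bracket} is an interval $[\alpha,\beta]\ni\theta$ with grid endpoints such that $\beta-\alpha\le L$ and $\nu((\alpha,\beta))\le M$. By Markov's inequality, $[1/16,1]$ is a $(1,16)$-bracket. By \eqref{eq:regret}, an $(L,M)$-bracket gives a mask $S=\{j:p_j\ge\beta\}$ with
\begin{equation}\label{eq:bracket}
2\theta-\rho(S)\le2LM.
\end{equation}

Suppose we know a function $\widehat H$ with $|\widehat H-\bar H|\le e:=LM/(8k^2)$ on a bracket. The set of its points with $|\widehat H|\le e$ contains $\theta$. Since $\bar H$ has slopes at most $-1$, this set lies within $2e$ of $\theta$. Its grid hull is therefore a sub-bracket of length at most
\begin{equation}\label{eq:shrink}
4e+2\eta\le\max(LM/k^2,\,4\eta).
\end{equation}
In the two steps below, $L\ge4\eta$ is a power of two.

\paragraph{Step 1.}
Let $\nu'$ be the restriction of $\nu$ to $(\alpha,\beta)$, and put $G(t)=\int(p-t)_+\,d\nu'$. On the bracket,
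\[
\bar H(t)=G(t)+\int_{[\beta,1]}(p-t)\,d\nu-t.
\]
Two channels determine the affine part, and one more gives $G(\alpha)$. Note that $G(\alpha+L)=0$.

Let $J$ range over the half-open dyadic subintervals of $[\alpha,\alpha+L)$ of length at least $\eta$. Let $\Lambda_J$ be the tent of height one on $J$. As $G$ is affine between grid points, successive midpoint interpolation gives
\[
G(t)=G(\alpha)\frac{\alpha+L-t}{L}-\sum_Jg_J\Lambda_J(t),\qquad
g_J=\frac12\int_J\operatorname{dist}(p,\partial J)\,d\nu'(p).
\]
At level $\ell$, where $|J|=2^{-\ell}L$, the coefficients are nonnegative and sum to at most $2^{-\ell}LM/4$.

Compute the coefficients with $2^\ell\le k$ exactly, using fewer than $2k$ channels. Apply (F3) to each remaining level. A pixel contributes to at most one coefficient per level, so each bucket of the sketch is one channel. Tents at one level have disjoint interiors. The uniform error is therefore at most
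\[
\sum_{2^\ell>k}\frac{2^{-\ell}LM}{8k}\le\frac{LM}{8k^2},
\]
and \eqref{eq:shrink} applies.

In the same layer, apply (F3) to the masses $\nu'(J)$ at each level. Starting from the whole interval, bisect $J$ whenever $|J|>\eta$ and its estimated mass exceeds $M/k$. A bisected interval has true mass above $M/(2k)$, so at most $2k$ intervals per level are bisected. We obtain $O(k\log d)$ cells whose interiors each have $\nu'$-mass at most $M/k$. Cells of length $\eta$ have no interior mass.

\paragraph{Step 2.}
The new bracket has the same mass bound $M$; write $L$ for its length bound. Cut it at the cell endpoints from Step 1, and also at equal spacings $\max(L/(2k),\eta)$. Evaluate $\bar H$ at all cuts and both endpoints, using $O(k\log d)$ channels. The signs identify a piece containing $\theta$.

This piece has interior mass at most $M/k$. Either its length is at most $L/(2k)$, or it has no interior mass. Since $\bar H''=\nu$, the chord approximates $\bar H$ on the piece within one quarter of length times mass, hence within $LM/(8k^2)$. So \eqref{eq:shrink} applies, and the mass bound becomes $M/k$.

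\paragraph{Iteration.}
Alternating the steps, starting with Step 1, gives the parameters
\[
L_0=1,\qquad M_i=16k^{-\fl{i/2}},\qquad L_{i+1}=L_iM_i/k^2.
\]
If some $L_i<4\eta$, we stop with a $(4\eta,16)$-bracket, and \eqref{eq:bracket} is at most $256/d$. Otherwise, since $\sum_{i=0}^r\fl{i/2}=\fl{r^2/4}$, it is at most
\[
2L_rM_r=2\cdot16^{r+1}k^{-\kappa(r)}\le(32/k)^{\kappa(r)}.
\]
At most $D$ layers are run. Each uses at most $2(D+1)$ sketches with fresh randomness. The width is thus $O(k\log^2d)$, and the failure probability is at most $2D(D+1)d^{-3}\le1/d$. After a failure, the network truncates its computation arbitrarily.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $m=r+2$, $B=rmb$, $N=32r^2B$ and $\X=\{\pm1,\pm3,\dots,\pm(N-1)\}$. Draw tables $f_i:\X^{i-1}\to\X$, $1\le i\le r+1$, with independent uniform entries. They define a path $U\in\X^{r+1}$ by $U_i=f_i(U_{<i})$. We build an image whose root $\theta$ encodes $U$, subject to the following rule:
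\begin{equation}\label{eq:pattern}
\text{tile $i$ depends only on $f_i$ (if $i\le r+1$) and on the $f_l$ with $l$ odd and $l\le i-2$.}
\end{equation}

\paragraph{The tree.}
For $1\le i\le m$, let
\[
A_i=\big\{x\in\X^{\min(i-1,r)}:\ x_l=\pm f_l(x_{<l})\text{ for every odd }l\le i-2\big\}.
\]
The size $a_i=|A_i|$ is deterministic. Counting free and restricted coordinates gives
\begin{equation}\label{eq:sizes}
a_i\le(2N)^{\fl{i/2}}\quad(i\le r+1),\qquad a_m\le2(2N)^{\fl{r/2}}.
\end{equation}
Define scales and positions by
\[
s_0=\frac1{32},\qquad s_i=\frac{s_{i-1}}{96mNa_i}\quad(1\le i\le r+1),\qquad v(x)=\frac14+\sum_ls_lx_l.
\]
Let $x$ have length $e$, and let $|\xi|\le1$. Downward induction on $l$ shows that
\begin{equation}\label{eq:near}
|v(x)+s_e\xi-v(x_{\le l})|\le
\begin{cases}s_l,&l=e,\\ Ns_{l+1}\le s_l/2,&l<e.\end{cases}
\end{equation}
Siblings at depth $l$ are at least $2s_l$ apart. So if $x$ first differs from $u\in\X^{r+1}$ at coordinate $l$, then $v(x)+s_e\xi$ lies on the side of $v(u)$ given by the sign of $x_l-u_l$.

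\paragraph{Background distributions.}
For $i\le r+1$, let $P_i=v(x)+s_{i-1}\xi$, where $x$ and $\xi$ are independent and uniform on $A_i$ and $\{\pm\frac12,\pm1\}$. Let $P_m=v(x)$ with $x$ uniform on $A_m$. Expectations in this paragraph hold the tables fixed.

Given $x_{<l}$, the coordinate $x_l$ is uniform on $\X$ or on $\{\pm f_l(x_{<l})\}$. It has mean zero in both cases, so $\E(P_i\mid x_{\le l})=v(x_{\le l})$. In particular $\E P_i=1/4$. Also $P_i\in[7/32,9/32]$.

We claim that $\E h(P_i,v(U))$ depends on the tables only through $U$. Split according to where $x$ first leaves the path. For $y\ne U_l$, the probability of the event $\{x_{<l}=U_{<l},\,x_l=y\}$ depends only on $U$. On this event $P_i$ stays on one side of $v(U)$, where $h(\cdot,v(U))$ is affine. The conditional expectation is therefore $h(v(U_{<l},y),v(U))$. On the remaining event, $x$ is a prefix of $U$, and both its probability and the conditional law of $P_i$ depend only on $U$. This proves the claim.

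We can thus define a deterministic function on $\X^{r+1}$ by
\[
F(u)=\sum_{i=1}^m\E h(P_i,v(u))+\zeta h(1,v(u)),
\]
using any tables with path $u$. Choose $\zeta$ so that $F(1,\dots,1)=0$. By \eqref{eq:near}, $v(u)\in[15/64,17/64]$. Hence each expectation lies in $[-17/256,0)$, while $h(1,v(u))\ge15/32$. It follows that $0<\zeta\le m$.

Suppose $u_{<i}=u'_{<i}$, and compute $F(u)$ and $F(u')$ with the constant tables $f_l\equiv u_l$ and $f_l\equiv u'_l$. Couple each background variable by using the same $\xi$ and the same coordinates of $x$ before $i$. By \eqref{eq:near}, the coupled values differ by at most $2Ns_i$, as do $v(u)$ and $v(u')$. Since $|h(p,t)-h(p',t')|\le|p-p'|+2|t-t'|$, we get $|F(u)-F(u')|\le12mNs_i$. Therefore the increments
\[
g_i(u_{\le i})=F(u_{\le i},1,\dots,1)-F(u_{<i},1,\dots,1)
\]
satisfy
\begin{equation}\label{eq:incr}
|g_i|\le\frac{s_{i-1}}{8a_i},\qquad \sum_{i=1}^{r+1}g_i(u_{\le i})=F(u).
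\end{equation}

\paragraph{Placing the root.}
For $i\le r+1$ and $x\in A_i$, write $s=s_{i-1}$ and
\[
\sigma_x=\frac2s\big(\delta_{v(x)-s}-\delta_{v(x)-s/2}-\delta_{v(x)+s/2}+\delta_{v(x)+s}\big).
\]
This signed measure has zero mass and zero first moment. The integral $\int h(p,t)\,d\sigma_x(p)$ equals $1$ when $|t-v(x)|\le s/2$, and $0$ when $|t-v(x)|\ge s$. By \eqref{eq:near}, at $t=v(U)$ it equals $1$ if $x=U_{<i}$ and $0$ otherwise. Set
\[
\lambda_i=\operatorname{law}(P_i)-\sum_{x\in A_i}g_i(x,f_i(x))\,\sigma_x\quad(i\le r+1),\qquad\lambda_m=\operatorname{law}(P_m).
\]
Each pair $(x,\xi)$ has background weight $1/(4a_i)$. By \eqref{eq:incr}, its weight changes by at most this amount. So each $\lambda_i$ is a probability measure, and it obeys \eqref{eq:pattern}. Since $U_{<i}\in A_i$,
\begin{equation}\label{eq:zero}
\sum_{i=1}^m\int h(p,v(U))\,d\lambda_i(p)+\zeta h(1,v(U))=F(U)-\sum_{i=1}^{r+1}g_i(U_{\le i})=0.
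\end{equation}

\paragraph{The image.}
Let $Q=Ns_{r+1}/(ma_m)$. By \eqref{eq:sizes},
\[
Q^{-1}\le64m(96m)^{r+1}N^r(2N)^{\fl{(r+1)^2/4}+\fl{r/2}}.
\]
Here $r+\fl{(r+1)^2/4}+\fl{r/2}=\kappa(r)$ and $mN\le288r^5b$. So, for a large absolute constant $C$,
\begin{equation}\label{eq:Q}
2^{15}/Q\le(Cr^5b)^{\kappa(r)}\le d.
\end{equation}
Let $n=\fl{d/(2m)}$, so that $n\ge d/(4m)\ge a_m$. Give tile $i$ a fixed set of $n$ pixels, whose probabilities are the $j/n$-quantiles of $\lambda_i$, $1\le j\le n$. Of the other pixels, give $\fl{\zeta n}$ probability one and the rest probability zero, and add them all to tile~1. Then $\mu\ge7mn/32\ge d/20$.

Quantile functions are monotone and $h(\cdot,t)$ is $1$-Lipschitz. Hence the sum of $h(p_j,t)$ over the $n$ pixels of a tile is within $1$ of $n\int h(p,t)\,d\lambda_i(p)$. By \eqref{eq:zero}, $|H(v(U))|\le m+1$. With \eqref{eq:Q}, this gives
\begin{equation}\label{eq:theta}
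|\theta-v(U)|\le(m+1)/\mu\le40m/d\le Ns_{r+1}/4.
\end{equation}
In particular $2\theta-1/\mu\ge1/4$, so the image belongs to $\mathcal K(d,d/20)$.

\paragraph{The regret.}
Since $U_{\le r}\in A_m$, at least $\fl{n/a_m}\ge d/(8ma_m)$ pixels of tile $m$ have probability $v(U_{\le r})$. Consider the first $\fl{n/a_m}$ of them. Their positions and predicted labels are determined by $f_1,\dots,f_r$ and the transcript.

We have $v(U)-v(U_{\le r})=s_{r+1}U_{r+1}$. If $U_{r+1}>N/2$, then \eqref{eq:theta} puts $\theta$ at least $Ns_{r+1}/4$ above these pixels. If $U_{r+1}<-N/2$, it is at least that far below them. Each event has probability $1/4$ under the uniform law.

By Lemma~\ref{lem:pointer}, the law of $U_{r+1}$ given $f_1,\dots,f_r$ and the transcript has expected total variation distance at most $r\sqrt{B/(2N)}=1/8$ from uniform. So each of these pixels contributes at least $Ns_{r+1}/4$ to the sum in \eqref{eq:regret} with probability at least $1/8$. As $|S|+\mu\le2d$,
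\[
\E\big(2\theta-\rho(S)\big)\ge\frac1d\cdot\frac{d}{8ma_m}\cdot\frac18\cdot\frac{Ns_{r+1}}4=\frac Q{256}.
\]
By Lemma~\ref{lem:root} and \eqref{eq:Q}, the excess risk is at least $Q/256-40/d\ge Q/512\ge(Cr^5b)^{-\kappa(r)}$.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $b=\fl{5w\log d}$. This gives (i), and (ii) follows by monotonicity in $w$. For (iii), let $r=\lceil K\sqrt{\log d/\log\log d}\rceil$. If the constant $K$ is large, the first term in Theorem~\ref{thm:upper} is at most $1/d$. If $K$ is small, then $(Cr^5b)^{\kappa(r)}\le\sqrt d$, so the excess risk is at least $d^{-1/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Let $Y_j$ be independent Bernoulli$(q_j)$ variables. For $1\le\tau\le n$, put
\[
G=a+\sum_{j<\tau}Y_j,\qquad W=2a+\tau-1+\sum_{j\le n}Y_j.
\]
Then $G=a(1+O(1/A))$ and $W=2a(1+O(1/A))$. All implied constants in this proof are independent of $A$ and $n$. We have
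\[
a(\pi_\tau-\pi_{\tau-1})=2a\,\E\frac{Y_\tau-G/W}{W+1}=q_\tau-\frac12+O(1/A).
\]
For large $A$, this is negative on the face $q_\tau=1/3$ of $[1/3,2/3]^n$ and positive on the face $q_\tau=2/3$. The Poincar\'e--Miranda theorem gives a point $\mathbf q$ at which all $n$ differences vanish.

It remains to bound the gaps. Fix $\tau<n$, and set $\xi=Y_\tau+Y_{\tau+1}$, $W_0=W-\xi$ and $Z=2G/W-\xi$. Let $\pi'=2\E[(G+Y_{\tau+1})/(W+1)]$ be the score when pixel $\tau+1$ replaces pixel $\tau$. Direct calculation gives
\begin{gather*}
\pi_{\tau-1}-\pi_{\tau+1}=2\E\frac Z{W+2},\qquad
\pi_\tau-\pi'=2(q_\tau-q_{\tau+1})\E\frac1{W_0+2},\\
\pi_{\tau-1}+\pi_{\tau+1}-\pi_\tau-\pi'=2\E\frac Z{(W+1)(W+2)}.
\end{gather*}
Let a star denote the law with density proportional to $1/(W+2)$. This density lies in $[1/2,2]$. Since $\pi_{\tau-1}=\pi_\tau=\pi_{\tau+1}$, the identities give $\E_*Z=0$ and
\begin{equation}\label{eq:gap}
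q_\tau-q_{\tau+1}=\frac{\E(W+2)^{-1}}{\E(W_0+2)^{-1}}\,\Cov_*\Big(Z,\frac1{W+1}\Big).
\end{equation}
The ratio in front is at least $1/2$.

Changing one label changes $2G/W$ by $O(1/a)$ and $1/(W+1)$ by $O(1/a^2)$. By the Efron--Stein inequality, their variances are $O(n/a^2)$ and $O(n/a^4)$. The starred variances are at most twice as large, so
\[
\Big|\Cov_*\Big(\frac{2G}W,\frac1{W+1}\Big)\Big|=O\Big(\frac n{a^3}\Big)=O\Big(\frac1{Aa^2}\Big).
\]
Next, $W_0$ and $\xi$ are independent under the original law. Hence $\E_*[(W+1)^{-1}\mid\xi]=\omega(\xi)$, where
\[
\omega(t)=\frac{\E[(W_0+t+1)^{-1}(W_0+t+2)^{-1}]}{\E(W_0+t+2)^{-1}}.
\]
On $[0,2]$, the numerator has logarithmic derivative $-(1+O(1/A))/a$, and the denominator has logarithmic derivative $-(1+O(1/A))/(2a)$. Also $\omega=(1+O(1/A))/(2a)$. So $\omega'\le-1/(8a^2)$ for large $A$, and
\[
-\Cov_*\Big(\xi,\frac1{W+1}\Big)\ge\frac{\Var_*\xi}{8a^2}\ge\frac{\Var\xi}{16a^2}\ge\frac1{36a^2}.
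\]
For large $A$, the covariance in \eqref{eq:gap} is therefore at least $1/(50a^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:floor}}

Take the image of Lemma~\ref{lem:flat} with $n=\lceil V/A\rceil$, and pad it to $d$ pixels with zeros. Let $K=\lceil C_0B\rceil$ for a large constant $C_0$. For small enough $c$, we have $g=\fl{n/(4K)}\ge1$.

\paragraph{The perturbation.}
Divide the first $4gK$ indices of $\mathbf q$ into $K$ consecutive blocks, each made of four segments of length $g$. Put $\eta=1/(300a^2)$. Given $x,y\in\{0,1\}^K$, define $\mathbf e$ on the four segments of block $i$ as the tent $(\eta\min(t,g+1-t))_{t=1}^g$ multiplied by
\[
x_i,\qquad y_i,\qquad-y_i,\qquad-x_i,
\]
respectively. Set $e_j=0$ elsewhere. Consecutive entries of $\mathbf e$ differ by at most $2\eta$, so $\mathbf q+\lambda\mathbf e$ is decreasing, with entries in $(0,1)$, for all $\lambda\in[0,1]$.

Tile 2 consists of the middle two segments of every block, and tile 1 of all other pixels. Thus tile 1 depends only on $x$, and tile 2 only on $y$. The image with $\mathbf q+\mathbf e$ lies in $\mathcal K(d,V)$, since $\mu\ge a\ge V$ and the first $a$ pixels score at least $2a/(2a+n)$.

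Let $T\ge\eta g^2/4$ be the sum of one tent, and let $E_\tau=\sum_{j\le\tau}e_j$. In block $i$ we have $0\le E_\tau\le(x_i+y_i)T$, and the upper bound is attained at the middle. Outside the blocks, $E_\tau=0$.

\paragraph{The scores.}
Pair each index $j$ in the first half of a block with its mirror image $j'$, so that $e_{j'}=-e_j\le0$. The function $\pi_\tau$ is multilinear. At any $\mathbf q'\in[0,1]^n$,
\[
(\partial_j-\partial_{j'})\pi_\tau
=\pi_\tau|_{q'_j=1,\,q'_{j'}=0}-\pi_\tau|_{q'_j=0,\,q'_{j'}=1}+(q'_{j'}-q'_j)\,\partial_j\partial_{j'}\pi_\tau.
\]
Exchanging two labels leaves the Dice denominator unchanged, and this denominator lies in $[2a,2a+2n]$. So the first difference lies in $[1/(a+n),1/a]$ if $j\le\tau<j'$, and is zero otherwise. The mixed derivative is an average of second differences of the Dice ratio, so it is $O(1/a^2)$.

Multiply by $e_j$, sum over the pairs, and integrate along $\mathbf q'=\mathbf q+\lambda\mathbf e$. The $e_j$ with $j\le\tau<j'$ sum to $E_\tau$. The $e_j$ in the first half of a block sum to at most $2T$, and the ranges of $\mathbf q'$ over the blocks sum to at most one. Consequently,
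\[
\frac{E_\tau}{a+n}-O\Big(\frac T{a^2}\Big)\le\pi_\tau(\mathbf q+\mathbf e)-\pi_0(\mathbf q)\le\frac{E_\tau}a+O\Big(\frac T{a^2}\Big).
\]
Call block $i$ \emph{common} if $x_i=y_i=1$, and suppose a common block exists. Since $a\ge3n$ and $a$ is large, every $\tau$ outside the common blocks falls short of the best score by at least
\begin{equation}\label{eq:loss}
\frac{2T}{a+n}-\frac Ta-O\Big(\frac T{a^2}\Big)\ge\frac T{4a}=\Omega\Big(\frac1{VK^2}\Big).
\end{equation}

\paragraph{The reduction.}
For a mask $S$, let $\tau$ be $|S|-a$ clipped to $[0,n]$. Adding a probability-one pixel or removing a probability-zero pixel never lowers the score. Together with (F2), this shows that $S$ scores at most $\pi_\tau(\mathbf q+\mathbf e)$.

After running a $B$-bit segmentation protocol, let the tiles exchange their numbers of selected pixels, capped at $a+n$. They now know $\tau$. If it lies in a block $i$, they exchange $x_i$ and $y_i$. They declare an intersection exactly when this block is common. The total cost is $B+O(\log V)=O(B)$ bits.

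This disjointness protocol errs only when a common block exists and $\tau$ lies in none. In that case the mask has regret at least \eqref{eq:loss}. For large $C_0$, (F4) gives a distribution of $(x,y)$ under which errors have probability at least $c_0$. This proves the first claim. A pooling network uses at most $10rw\log d$ bits on two tiles, which gives the second.\qed

\section{Auxiliary lemmas}\label{app:aux}

We use the following published results.
\begin{description}
\item[(F1)] If $\Gamma$ is a sum of independent Bernoulli variables and $\tau\ge1$, then $(\E\Gamma+\tau)^{-1}\le\E(\Gamma+\tau)^{-1}\le(\E\Gamma+\tau-1)^{-1}$ (\citealp{dai}; restated in \citealp[Theorem 2]{rma}).
\item[(F2)] Among masks of a given size, one consisting of the largest probabilities maximizes $\Dice(\cdot\mid\mathbf p)$ \citep[proof of Theorem 1]{dai}.
\item[(F3)] Let $x$ be a nonnegative vector with at most $d$ coordinates. Hash the coordinates uniformly into $4k$ buckets and record the bucket sums, independently $\lceil4\log d\rceil$ times. Let $\hat x_i$ be the smallest recorded sum containing $i$. With probability at least $1-d^{-3}$, all $i$ satisfy $x_i\le\hat x_i\le x_i+\|x\|_1/(2k)$ \citep{cormode}.
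\item[(F4)] There is $c_0>0$ such that, for all large $K$, some distribution of $(x,y)\in\{0,1\}^K\times\{0,1\}^K$ has the following property. Every deterministic two-party protocol with at most $c_0K$ bits errs with probability at least $c_0$ in deciding whether $x_i=y_i=1$ for some $i$ \citep{razborov}.
\end{description}

The last lemma adapts the argument of \citet{nisan} to players who share tables.

\begin{lemma}\label{lem:pointer}
Let $f_i$ and $U$ be as in the proof of Theorem~\ref{thm:lower}. Consider an $r$-round tile protocol with $B$ bits in total, whose inputs obey \eqref{eq:pattern}. Let $\Pi_t$ be the transcript of the first $t$ rounds. Let $\varepsilon_l$ be the expected total variation distance between the uniform law on $\X$ and the law of $U_l$ given $\Pi_{l-1}$ and $(f_i)_{i\ne l}$. Then $\varepsilon_{r+1}\le r\sqrt{B/(2N)}$.
\end{lemma}

\begin{proof}
Clearly $\varepsilon_1=0$. Fix $1\le l\le r$. Let $\mathcal F$ consist of the tables with index above $l+1$ and the tables with odd index below $l$.

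If $l$ is even, call the tiles $l+1,\dots,m$ \emph{late}. If $l$ is odd, call only tile $l+1$ late. By \eqref{eq:pattern}, given $\mathcal F$, late tiles depend only on $f_{l+1}$, and all other tiles depend only on $f_{\le l}$. Let $T$ consist of $\Pi_{l-1}$ and the round-$l$ messages of the late tiles.

Given $\mathcal F$, the variables $f_{\le l}$ and $f_{l+1}$ are independent. Fixing $T$ imposes separate conditions on each of them, so they remain independent given $(\mathcal F,T)$. For $u\in\X^l$, let $\Delta(u)$ be the total variation distance from uniform of the law of $f_{l+1}(u)$ given $(\mathcal F,T)$. The pair $(\Pi_l,(f_i)_{i\ne l+1})$ carries the same information as $(\mathcal F,T,f_{\le l})$, and $f_{\le l}$ determines $U_{\le l}$. Hence
\[
\varepsilon_{l+1}=\E\Delta(U_{\le l}).
\]

The triple $(\mathcal F,T,U_{<l})$ is a function of $\Pi_{l-1}$ and $(f_i)_{i\ne l}$. Since $0\le\Delta\le1$, the definition of $\varepsilon_l$ and the Cauchy--Schwarz inequality give
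\[
\varepsilon_{l+1}\le\varepsilon_l+\E\frac1N\sum_{x\in\X}\Delta(U_{<l},x)
\le\varepsilon_l+\Big(\frac1N\sum_{u\in\X^l}\E\Delta(u)^2\Big)^{1/2}.
\]
The entries of $f_{l+1}$ are independent and uniform given $\mathcal F$. By Pinsker's inequality, with information measured in nats,
\[
2\sum_u\E\Delta(u)^2\le\sum_uI\big(f_{l+1}(u);T\mid\mathcal F\big)\le I(f_{l+1};T\mid\mathcal F)\le B.
\]
Thus $\varepsilon_{l+1}\le\varepsilon_l+\sqrt{B/(2N)}$. Summing over $l$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Andoni et al.(2020)]{andoni} A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
\bibitem[Assadi et al.(2019)]{assadi} S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.
\bibitem[Chan and Chen(2007)]{chan} T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. \emph{Discrete Comput. Geom.}, 37:79--102, 2007.
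\bibitem[Cormode and Muthukrishnan(2005)]{cormode} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms}, 55:58--75, 2005.
\bibitem[Dai and Li(2023)]{dai} B. Dai and C. Li. RankSEG: a consistent ranking-based framework for segmentation. \emph{JMLR}, 24, 2023. arXiv:2206.13086.
\bibitem[Hu et al.(2018)]{hu} J. Hu, L. Shen and G. Sun. Squeeze-and-excitation networks. \emph{CVPR}, 2018.
\bibitem[Kalyanasundaram and Schnitger(1992)]{ks} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 5:545--557, 1992.
\bibitem[Lipton et al.(2014)]{lipton} Z. C. Lipton, C. Elkan and B. Narayanaswamy. Thresholding classifiers to maximize F1 score. arXiv:1402.1892, 2014.
\bibitem[Nisan and Wigderson(1993)]{nisan} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22:211--219, 1993.
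\bibitem[Nordstr\"om et al.(2022)]{nordstrom} M. Nordstr\"om et al. On image segmentation with noisy labels: characterization and volume properties of the optimal solutions to accuracy and Dice. \emph{NeurIPS}, 2022.
\bibitem[Razborov(1992)]{razborov} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106:385--390, 1992.
\bibitem[Wang and Dai(2025)]{rma} Z. Wang and B. Dai. RankSEG-RMA: an efficient segmentation algorithm via reciprocal moment approximation. \emph{NeurIPS}, 2025. arXiv:2510.15362.
\bibitem[Wang and Dai(2026)]{dep} Z. Wang and B. Dai. On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930, 2026.
\bibitem[Zhao et al.(2013)]{zhao13} M.-J. Zhao, N. Edakunni, A. Pocock and G. Brown. Beyond Fano's inequality: bounds on the optimal F-score, BER, and cost-sensitive risk and their implications. \emph{JMLR}, 14:1033--1090, 2013.
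\bibitem[Zhao et al.(2017)]{zhao17} H. Zhao, J. Shi, X. Qi, X. Wang and J. Jia. Pyramid scene parsing network. \emph{CVPR}, 2017.
\end{thebibliography}

\end{document}
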